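# Uniformly Invertible Clarke Coderivatives Give Neither Unique nor Lipschitz Implicit Functions in Infinite-Dimensional Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

This paper sets a limit on implicit multifunction theorems stated in terms of the Clarke coderivative. On every infinite-dimensional Hilbert space, and for every $\varepsilon\in(0,1)$, we construct a Lipschitz, continuously Gâteaux differentiable self-mapping $f$ all of whose level sets are homeomorphic to a line, although every $f'(x)$ is a surjective isomorphism that changes norms by a factor between $1-\varepsilon$ and $1+\varepsilon$. For a suitable $C^\infty$ mapping $h$ on $\mathbb R^2$, the equation $f(x)=h(p)$ has no Lipschitz solution near $p=0$. No such $f$ exists for $\varepsilon=0$. With other constants, the examples exist in every Banach space containing a complemented copy of $c_0$ or $\ell_q$, $1\le q<\infty$.

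## 1. Introduction

Consider Banach spaces $X,Y$, a parameter space $P$, and a multifunction $F:X\times P\rightrightarrows Y$. Write $F_p=F(\cdot,p)$. The solutions of $0\in F(x,p)$ form the implicit multifunction
$$G(p):=\{x\in X\mid 0\in F(x,p)\}.\tag{1}$$
For $C^1$ equations, surjectivity of the partial derivative makes $G$ Lipschitz-like, and invertibility makes it locally a Lipschitz function. The first statement has many coderivative versions. We ask whether the second has one in terms of the Clarke coderivative.

Ledyaev and Zhu [1] studied the metric regularity of (1) with the Fréchet coderivative, and Lee, Tam, and Yen [2] used the normal coderivative. Huy, Kim, and Ninh [3] passed to general Banach spaces by means of the Clarke coderivative. Yang and Xu [4] weakened their hypothesis. Their theorems concern metric regularity, the Lipschitz-like property, nonemptiness, and lower semicontinuity of $G$, and their coderivative condition holds in particular when
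$$\|x^*\|\ge\sigma\|y^*\|\quad\text{for all }x^*\in D_c^*F_p(x,y)(y^*).\tag{2}$$

Suppose that much more is known: $F$ is single-valued and Lipschitz, and each $D_c^*F_p(x,y)$ is a linear isomorphism, with uniform bounds on it and on its inverse. Is $G$ locally single-valued? Does it at least have local Lipschitz selections?

The same questions arise for Gâteaux differentiable mappings whose derivatives have uniformly bounded inverses. For $C^1$ mappings, the Hadamard–Lévy theorem gives a global diffeomorphism (see [5]). Without norm continuity of the derivative, Ekeland [6] proved openness at a linear rate. Ekeland and Séré [7] obtained continuous local right inverses for Lipschitz mappings under a weak continuity condition on the derivative. Ivanov and Zlateva [8] proved an inverse mapping theorem in which injectivity is assumed. Recently, Hamamdjiev and Zlateva [9] proved a Hadamard theorem for certain continuously Gâteaux differentiable mappings. They also gave a continuously Gâteaux differentiable mapping of $\ell_2$ with $f'(0)=I$ that is not injective near $0$. Counterexamples in the different setting of scale calculus appear in [10]. We know of no earlier noninjective, continuously Gâteaux differentiable mapping of a Banach space whose derivatives have uniformly bounded inverses.

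We answer both questions negatively, even in Hilbert space with derivatives arbitrarily close to orthogonal operators. In particular, both the local inverse function theorem and the Hadamard–Lévy theorem fail for Lipschitz, continuously Gâteaux differentiable mappings with uniformly invertible derivatives.

Section 2 contains definitions and three lemmas. Section 3 presents the examples and shows that the Hilbert space constant is sharp.

## 2. Preliminaries

All spaces are real, and $\mathbb C^N$ is regarded as a real space. Closed balls are written $B(x,r)$. "Smooth" means $C^\infty$, and $\operatorname{Lip}$ denotes the Lipschitz constant.

A vector $v$ belongs to the Clarke tangent cone $T_c(z;S)$ of a closed set $S$ if, whenever $S\ni z^j\to z$ and $t_j\downarrow0$, there are $v^j\to v$ with $z^j+t_jv^j\in S$. The polar of this cone is $N_c(z;S)$, and
$$D_c^*\Phi(x,y)(y^*):=\{x^*\mid (x^*,-y^*)\in N_c((x,y);\operatorname{gph}\Phi)\}.$$

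A mapping $f:X\to Y$ is *continuously Gâteaux differentiable* if it has a Gâteaux derivative everywhere and $x\mapsto f'(x)v$ is continuous for each $v$. We call it *uniformly nonsingular* if, in addition, every $f'(x)$ is bijective and
$$\sup_x\|f'(x)\|<\infty,\qquad \sup_x\|f'(x)^{-1}\|<\infty .$$

**Lemma 1.** *A uniformly nonsingular mapping $f$ is Lipschitz, the mapping $(x,w)\mapsto f'(x)^{-1}w$ is continuous, and*
$$D_c^*f(x,f(x))(y^*)=\{f'(x)^*y^*\}.$$

*Proof.* By the uniform bound, $(x,v)\mapsto f'(x)v$ is jointly continuous. The formula $f(x+v)-f(x)=\int_0^1f'(x+sv)v\,ds$ shows that $f$ is Lipschitz and that
$$\frac{f(x^j+t_jv^j)-f(x^j)}{t_j}\to f'(x)v\quad\text{whenever }x^j\to x,\ v^j\to v,\ t_j\downarrow0.\tag{3}$$
Hence $T_c((x,f(x));\operatorname{gph}f)=\operatorname{gph}f'(x)$, which gives the coderivative. The continuity claim follows from the uniform bounds and the identity
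$$f'(x)^{-1}-f'(\bar x)^{-1}=f'(x)^{-1}\big(f'(\bar x)-f'(x)\big)f'(\bar x)^{-1}.\qquad\square$$

**Lemma 2** (Ekeland [11]). *Let $\varphi$ be continuous and bounded above on a complete metric space $(S,d)$, and let $x\in S$ and $c>0$. There is $z\in S$ with $\varphi(z)\ge\varphi(x)+c\,d(z,x)$ and $\varphi(z')\le\varphi(z)+c\,d(z',z)$ for all $z'\in S$.*

The next lemma adapts the spiralling perturbation of Nash [12]. Fix $q\in[1,\infty]$, with conjugate exponent $q'$.

**Lemma 3.** *Let $Z$ be a finite-dimensional normed space and let $C,\delta>0$. There is an integer $N=N(Z,C,\delta)$ with the following property, where $E=\mathbb C^N$ carries the $\ell_q$ norm. For every smooth Lipschitz $k:Z\to Z^*$ with $\|k(z)\|\le C$ and every sufficiently small $\lambda>0$, there are smooth Lipschitz mappings $u:Z\to E$ and $u^*:Z\to E^*$ such that*

(a) *$\|u(z)\|=\|u^*(z)\|=1$ and $\langle u^*(z),\omega u(z)\rangle=\operatorname{Re}\omega$ for all $\omega\in\mathbb C$;*

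(b) *the mapping $\phi:=-i\lambda u$ satisfies $\|\phi'(z)v-\langle k(z),v\rangle u(z)\|\le\delta\|v\|$ for all $z,v\in Z$.*

*If $q=2$, then $u^*(z)$ is the real inner product with $u(z)$.*

*Proof.* Cover $B(0,C)\subset Z^*$ by open balls $U_1,\dots,U_N$ of radius $\delta/4$, with centers $\xi_j$. Take smooth functions $\psi_j\ge0$ that are positive exactly on $U_j$. On $\bigcup_jU_j$ put
$$\mu_j=e^{-1/\psi_j}\Big/\sum_le^{-1/\psi_l},$$
where $e^{-1/0}:=0$. All positive powers of $\mu_j$ are smooth. Define $\alpha_j,\beta_j$ as follows.

- If $1<q<\infty$, let $\alpha_j=\mu_j^{1/q}$ and $\beta_j=\mu_j^{1/q'}$.
- If $q=1$, let $\alpha_j=\mu_j$ and $\beta_j=1$.
- If $q=\infty$, let $\beta_j=\mu_j$, and let $\alpha_j$ be smooth, with values in $[0,1]$, equal to $1$ on $U_j$ and to $0$ outside $B(\xi_j,\delta/2)$.

In each case $\|\alpha\|_q=\|\beta\|_{q'}=\sum_j\alpha_j\beta_j=1$ on $B(0,C)$, both $\alpha$ and $\beta$ are Lipschitz there, and $\alpha_j$ vanishes outside $B(\xi_j,\delta/2)$. Set
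$$u(z)=\big(\alpha_j(k(z))\,e^{i\langle\xi_j,z\rangle/\lambda}\big)_{j},\qquad \langle u^*(z),w\rangle=\operatorname{Re}\sum_j\beta_j(k(z))\,e^{-i\langle\xi_j,z\rangle/\lambda}w_j .$$
This gives (a) and the last assertion. The $j$th coordinate of the vector estimated in (b) is
$$e^{i\langle\xi_j,z\rangle/\lambda}\big[\alpha_j(k(z))\langle\xi_j-k(z),v\rangle-i\lambda(\alpha_j\circ k)'(z)v\big].$$
That vector therefore has norm at most $(\delta/2+\lambda\operatorname{Lip}(\alpha\circ k))\|v\|$, which proves (b) for small $\lambda$. $\square$

## 3. Limits of Implicit Multifunction Theorems

Given positive integers $N_1,N_2,\dots$, let $E_0=\mathbb R$ and let $E_n=\mathbb C^{N_n}$ with the $\ell_q$ norm. Put
$$X=\Big(\bigoplus_{n\ge0}E_n\Big)_q,\qquad Y=\Big(\bigoplus_{n\ge1}E_n\Big)_q,$$
where the sums are $c_0$-sums if $q=\infty$. Both spaces are isomorphic to $\ell_q$ (to $c_0$ if $q=\infty$), and isometric to $\ell_2$ if $q=2$. We write $x_n$ for the $n$th block of $x$, and $\pi_n$ for the projection onto $X_n=E_0\oplus\dots\oplus E_n$. Mappings and functionals on $X_n$ or $E_n$ are extended to $X$ through the coordinate projections.

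**Theorem 4.** *Let $q\in[1,\infty]$ and $\varepsilon\in(0,1)$. There are integers $N_n$ and a uniformly nonsingular mapping $f:X\to Y$ such that*

(a) *$\Psi(x):=(x_0,f(x))$ is a homeomorphism of $X$ onto itself with $\|\Psi(x)-x\|\le\varepsilon$, so that $f^{-1}(y)$ is homeomorphic to $\mathbb R$ for every $y\in Y$;*

(b) *if $q=2$, then $(1-\varepsilon)\|v\|\le\|f'(x)v\|\le(1+\varepsilon)\|v\|$ for all $x,v\in X$.*

The idea is to start from the projection $X\to Y$, whose level sets are lines, and to coil these lines infinitely often. Each coiling turns the kernel of the derivative by a fixed angle into a new block. In the limit the kernel has escaped weakly to zero, while the level sets survive.

*Proof. Step 1: construction.* Choose $a\in(0,1]$ with $b:=\sqrt{1+a^2}\le1+\varepsilon/2$, and put
$$C=\frac a{b-1}\ge1,\qquad M=1+\frac2{b-1},\qquad \delta=\min\Big\{\frac\varepsilon2,\frac1{2M}\Big\},\qquad\delta_n=2^{-n}\delta .$$
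Define $N_n=N(X_{n-1},C,\delta_n)$ recursively by Lemma 3. All the spaces are now fixed.

Let $k_0$ be the constant field $\langle k_0,v\rangle=v_0$. Suppose that $k_{n-1}:X_{n-1}\to X_{n-1}^*$ is smooth, Lipschitz, and bounded by $C$. Apply Lemma 3 to it, with $\delta_n$ and with a number $\lambda_n>0$ so small that also
$$\lambda_n\le\delta_n,\qquad\lambda_n\operatorname{Lip}(k_{n-1})\le\delta_n.\tag{4}$$
This gives $u_n$, $u_n^*$, and $\phi_n=-i\lambda_nu_n$, all depending only on $x_0,\dots,x_{n-1}$. Put
$$k_n(x)=\frac{k_{n-1}(x)-a\,u_n^*(x)}b\in X_n^*.$$
This field is smooth, Lipschitz, and bounded by $(C+a)/b=C$, so the induction continues. Define $f=(f_n)_{n\ge1}$ by
$$f_n(x)=x_n+a\,\phi_n(x_0,\dots,x_{n-1}).\tag{5}$$

*Step 2: level sets.* Since $\|\phi_n(x)\|=\lambda_n$, the mapping $\Psi(x)=x+a\sum_n\phi_n(x)$ is continuous and within $\delta$ of the identity. The equation $\Psi(x)=z$ has the unique solution
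$$x_0=z_0,\qquad x_n=z_n-a\phi_n(x_0,\dots,x_{n-1}).$$
Here $x-z$ is the sum of a uniformly convergent series of continuous functions of $z$. Thus $x\in X$, and $x$ depends continuously on $z$. This proves (a).

*Step 3: a model for the derivative.* Fix $x$ and omit it from the notation. Define $A=A(x)$ by
$$(Av)_n=v_n+a\langle k_{n-1},v\rangle u_n\qquad(n\ge1).$$
We claim that $A$ is an isomorphism of $X$ onto $Y$ with $\|A\|,\|A^{-1}\|\le M$.

For $v\in X$ write
$$w=Av,\qquad \kappa_n=\langle k_n,v\rangle,\qquad s_n=\langle u_n^*,v_n\rangle,\qquad t_n=\langle u_n^*,w_n\rangle .$$
Then
$$\kappa_0=v_0,\qquad b\kappa_n=\kappa_{n-1}-as_n,\qquad t_n=s_n+a\kappa_{n-1}.\tag{6}$$
Consequently
$$|\kappa_n|\le m_n(v):=\sum_{j=0}^nb^{j-n}\|v_j\|.\tag{7}$$
The sequence $m(v)$ does not depend on $x$. It is a convolution with a geometric sequence, so it lies in $\ell_q$ (in $c_0$ if $q=\infty$) and has norm at most $b\|v\|/(b-1)$. Hence $A$ maps $X$ into $Y$ and $\|A\|\le M$.

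Eliminating $s_n$ from (6) gives $b^2\kappa_{n-1}=b\kappa_n+at_n$. Since $(\kappa_n)$ is bounded and $b>1$, we obtain
$$\kappa_{n-1}=\frac a{b^2}\sum_{j\ge n}b^{n-j}t_j,\qquad v_0=\kappa_0,\qquad v_n=w_n-a\kappa_{n-1}u_n.\tag{8}$$
Thus $w$ determines $v$.

Conversely, given $w\in Y$, put $t_n=\langle u_n^*,w_n\rangle$ and define $\kappa$ and $v$ by (8). Then $\kappa$ lies in $\ell_q$ (or $c_0$) with norm at most $\|w\|/(b-1)$. Hence $v\in X$ and $\|v\|\le M\|w\|$. These sequences satisfy (6), so $\kappa_n=\langle k_n,v\rangle$ by induction, and $Av=w$. The claim follows.

If $q=2$, then $\|w_n\|^2=\|v_n\|^2-s_n^2+t_n^2$, and (6) gives
$$t_n^2+b^2\kappa_n^2=b^2(s_n^2+\kappa_{n-1}^2).$$
Summing over $n$ and using $\kappa_n\to0$, we find
$$\|Av\|^2=\|v\|^2+a^2\Big(v_0^2+\sum_{n\ge1}s_n^2\Big),\qquad\text{so}\qquad\|v\|\le\|Av\|\le b\|v\|.\tag{9}$$

*Step 4: the derivative.* Each $f_n$ is a smooth function of finitely many blocks. By Lemma 3(b),
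$$f_n'(x)v=(A(x)v)_n+R_n(x)v,\qquad\|R_n(x)v\|\le\delta_n\|\pi_{n-1}v\|.\tag{10}$$
The operator $R(x)=(R_n(x))_n$ has norm at most $\delta$. By (7),
$$\|f_n'(x)v\|\le\|v_n\|+m_{n-1}(v)+\delta_n\|v\|.$$
This majorant lies in $\ell_q$ (or $c_0$) and does not depend on $x$. For fixed $v$, the series $\sum_nf_n'(x)v$ therefore converges in $Y$ uniformly in $x$, and its sum $T(x)v=(A(x)+R(x))v$ is continuous in $x$. The identity
$$f(x+tv)-f(x)=\int_0^tT(x+sv)v\,ds$$
holds in each block, hence in $Y$. Thus $f$ is continuously Gâteaux differentiable, with $f'=A+R$.

Since $\delta M\le1/2$, each $f'(x)$ is bijective, with
$$\|f'(x)\|\le M+\delta,\qquad\|f'(x)^{-1}\|\le2M.\tag{11}$$
Finally, (b) follows from (9) and $\|R(x)\|\le\varepsilon/2$. $\square$

**Remark 5.** In [9, Example 4.1] the derivative is the identity at one point, and injectivity fails near that point. In Theorem 4 the inverses are bounded on the whole space, and no solution of any equation $f(x)=y$ is isolated. In particular, $f$ is nowhere Fréchet differentiable. That a Gâteaux derivative can miss a direction which escapes to infinity is known from Ives and Preiss [13], who constructed a Lipschitz isomorphism of $\ell_2$ with a nonsurjective derivative at a point.

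Passing to the other usual generalized derivatives does not help. By (3), the strict graphical derivative, which decides local Lipschitz invertibility in finite dimensions [14], is $f'(x)$. If $q=2$, then $x\mapsto f'(x)^*y$ is norm continuous for finitely supported $y$, and hence for all $y$ by (11). So every function $\langle f(\cdot),y\rangle$ is $C^1$, and the Fréchet, limiting, and Clarke coderivatives all equal $f'(x)^*$.

**Theorem 6.** *The mapping $f$ of Theorem 4 can be chosen together with a smooth Lipschitz mapping $h:\mathbb R^2\to Y$, $h(0)=0$, so that the following holds. For every $\bar y\in Y$, the equation*
$$f(g(p))=\bar y+h(p)\tag{12}$$
*has no Lipschitz solution $g$ on any neighborhood of $0$.*

*Proof. Step 1: choice of $h$.* Identify $\mathbb R^2$ with $\mathbb C$. Let $W_n$ be a finite $\delta_n$-net in the unit sphere of $E_n$. Assign to the elements $w$ of $\bigcup_nW_n$ pairwise disjoint open sectors $S_w\subset\mathbb C\setminus\{0\}$ with vertex $0$. For $w\in W_n$, choose a disc
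$$B(p_w,2\rho_w)\subset S_w\cap B(0,1/n).$$
Fix a smooth $\chi:\mathbb C\to\mathbb C$ with $\chi(\zeta)=\zeta$ for $|\zeta|\le1$ and $\chi(\zeta)=0$ for $|\zeta|\ge2$. Put
$$H_n(p)=\sum_{w\in W_n}\chi\Big(\frac{p-p_w}{\rho_w}\Big)w,\qquad h=\sum_n\lambda_nH_n .$$
The spaces $E_n$, and hence the mappings $H_n$, do not depend on the numbers $\lambda_n$. We may therefore add to (4) the requirement $\lambda_n\|H_n\|_{C^n}\le2^{-n}$. Then $h$ is smooth and Lipschitz, and $h(0)=0$.

Suppose that $g$ is a Lipschitz solution of (12) on an open disc centered at $0$. Put $\bar x=g(0)$.

*Step 2: $g$ is $C^1$.* First observe that a sequence of blocks $v$ must vanish if $\sup_n\|\pi_nv\|<\infty$ and $f_n'(x)v=0$ for all $n$. For $q<\infty$ such a sequence lies in $X$, and (11) applies. For $q=\infty$, formulas (6)–(8) and (10) remain valid for bounded sequences, and they give $\|v\|\le M\|Av\|=M\|Rv\|\le\|v\|/2$.

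By Rademacher's theorem, all blocks $g_n$ are differentiable at almost every $p$. At such a point, and for $\omega\in\mathbb C$, the sequence $v=(g_n'(p)\omega)_n$ satisfies
$$\sup_n\|\pi_nv\|\le|\omega|\operatorname{Lip}(g),\qquad f_n'(g(p))v=(h'(p)\omega)_n.$$
By the observation, $v=f'(g(p))^{-1}h'(p)\omega$. This expression is continuous in $p$ by Lemma 1. Hence every $g_n$ is $C^1$. Integrating block by block along segments shows that $g$ is $C^1$, with
$$g'(p)=f'(g(p))^{-1}h'(p).\tag{13}$$

Let $n$ be large, $w\in W_n$, and $p\in B(p_w,\rho_w)$. The segment $(0,p]$ lies in $S_w$. On it, $h'$ vanishes outside $B(p_w,2\rho_w)$ and has norm at most $\lambda_n\operatorname{Lip}(\chi)/\rho_w$. By (11) and (13),
$$\|g(p)-\bar x\|\le K\lambda_n,\qquad K:=8M\operatorname{Lip}(\chi).\tag{14}$$

*Step 3: rescaling.* For each large $n$, choose $w\in W_n$ with $\|w-u_n(\bar x)\|\le\delta_n$. For $|\zeta|<1$ put
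$$x=x(\zeta)=g(p_w+\rho_w\zeta),\qquad\theta_n(\zeta)=\frac{\langle k_{n-1}(\bar x),x-\bar x\rangle}{\lambda_n}.$$
Then $|\theta_n|\le CK$. Since $h(p_w+\rho_w\zeta)=\lambda_n\zeta w$, formula (13) gives
$$\theta_n'(\zeta)\omega=\langle k_{n-1}(\bar x),f'(x)^{-1}(\omega w)\rangle.\tag{15}$$
Below, $|\omega|=1$, and $o(1)$ denotes quantities that tend to $0$ as $n\to\infty$, uniformly in $\zeta$ and $\omega$.

Let $v=A(x)^{-1}(\omega w)$ and $t=\langle u_n^*(x),\omega w\rangle$, so that $|t|\le1$. Only the $n$th block of $\omega w$ is nonzero. Hence (8) yields
$$\langle k_{n-1}(x),v\rangle=\frac a{b^2}\,t,\qquad\|v_j\|\le b^{j-n}\quad(0\le j<n).$$
By (10),
$$\|R(x)v\|\le\frac1{b-1}\sum_{j\le n}\delta_jb^{j-n}+M\sum_{j>n}\delta_j=o(1).$$
It follows that $f'(x)^{-1}(\omega w)-v=-f'(x)^{-1}R(x)v=o(1)$. Moreover, (4) and (14) give
$$\|k_{n-1}(z)-k_{n-1}(\bar x)\|\le K\delta_n\qquad\text{for }z\in[\bar x,x].\tag{16}$$
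Thus (15) becomes
$$\theta_n'(\zeta)\omega=ct+o(1),\qquad c:=a/b^2>0.\tag{17}$$

It remains to compute $t$. Recall that $u_n=i\phi_n/\lambda_n$. By Lemma 3(b), (14), and (16), the curve
$$s\mapsto e^{-is\theta_n(\zeta)}\,u_n(\bar x+s(x-\bar x)),\qquad0\le s\le1,$$
has speed at most $(K^2+K)\delta_n$. Therefore
$$w=u_n(\bar x)+o(1)=e^{-i\theta_n(\zeta)}u_n(x)+o(1).$$
Lemma 3(a) now gives $t=\operatorname{Re}(\omega e^{-i\theta_n(\zeta)})+o(1)$. Taking $\omega=1$ and $\omega=i$ in (17), we obtain
$$\nabla\theta_n=c\,(\cos\theta_n,\sin\theta_n)+o(1).$$

*Step 4: contradiction.* By the Arzelà–Ascoli theorem, a subsequence of $(\theta_n)$ converges uniformly on the unit disc to a function $\theta$. The gradients then converge uniformly too, so $\theta$ is $C^1$ and $\nabla\theta=c(\cos\theta,\sin\theta)$. In particular, $\theta$ is $C^2$. But
$$\partial_1\partial_2\theta-\partial_2\partial_1\theta=c^2\cos^2\theta+c^2\sin^2\theta=c^2\ne0,$$
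which is impossible. $\square$

**Remark 7.** Equation (12) has the continuous solutions $g(p)=\Psi^{-1}(\tau,\bar y+h(p))$, $\tau\in\mathbb R$, in agreement with [7]. Theorem 6 shows that the continuous right inverses of [7] cannot in general be made Lipschitz, even when every derivative is invertible and almost orthogonal. The obstruction in Step 4 is the classical nonintegrability of a contact form.

The next proposition shows that $\varepsilon>0$ is needed. Its proof is the standard argument that a submetry between Hilbert spaces is affine, and we claim no novelty for it.

**Proposition 8.** *Let $f$ be a uniformly nonsingular mapping between Hilbert spaces such that every $f'(x)$ is an isometry. Then $f$ is a surjective affine isometry.*

*Proof.* Fix a unit vector $y$ and put $\varphi=\langle f(\cdot),y\rangle$. This function is $1$-Lipschitz, and $\|\varphi'(z)\|=1$ for all $z$. Apply Lemma 2 on $B(x,r)$ with $0<c<1$. The resulting point $z$ cannot be interior, because then $\|\varphi'(z)\|\le c$. Thus $\|z-x\|=r$ and $\varphi(z)\ge\varphi(x)+cr$. By the parallelogram law,
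$$\begin{aligned}\varphi(x+v)+\varphi(x-v)&\ge2\varphi(z)-\|z-x-v\|-\|z-x+v\|\\&\ge2\varphi(x)+2cr-2\sqrt{r^2+\|v\|^2}.\end{aligned}$$
Let $c\to1$ and then $r\to\infty$, and repeat the argument with $-y$. We obtain $f(x+v)+f(x-v)=2f(x)$. Being continuous, $f$ is affine, with linear part $f'(0)$. $\square$

**Corollary 9.** *Let $V$ be a Banach space with a complemented subspace isomorphic to $c_0$ or to $\ell_q$, $1\le q<\infty$, and let $d$ be a positive integer. There are a uniformly nonsingular mapping $f:V\to V$ and a smooth Lipschitz mapping $h:\mathbb R^2\to V$ such that, for $F(x,p):=\{f(x)-h(p)\}$ and $G$ given by (1):*

(a) *the coderivatives $D_c^*F_p(x,y)$ are isomorphisms of $V^*$, uniformly bounded together with their inverses, and $F$ satisfies the hypotheses of [4, Theorems 3, 5, 7, and 9] at every solution pair;*

(b) *every $G(p)$ is homeomorphic to $\mathbb R^d$, so $G$ has a single-valued localization at no point of its graph;*

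(c) *$G$ has no Lipschitz selection on any neighborhood of $0$;*

(d) *$f$ is injective on no nonempty open set, and it has a Lipschitz right inverse on no nonempty open set.*

*If $V$ is an infinite-dimensional Hilbert space and $\varepsilon\in(0,1)$, one can also arrange that*
$$(1-\varepsilon)\|y^*\|\le\|x^*\|\le(1+\varepsilon)\|y^*\|\quad\text{for all }x^*\in D_c^*F_p(x,y)(y^*).\tag{18}$$

*Proof.* Take $X$, $Y$, and the mappings of Theorem 6, now called $\hat f$ and $\hat h$. Both $X^d$ and $Y^d$ are isomorphic to the given complemented subspace. Hence
$$V\cong X^d\oplus V_0\cong Y^d\oplus V_0$$
for some $V_0$. In the Hilbert case we use $q=2$, orthogonal sums, and isometries. Under these identifications, let
$$f=\hat f\oplus\dots\oplus\hat f\oplus I_{V_0},\qquad h=(\hat h,0,\dots,0).$$
Then $f$ is uniformly nonsingular.

Lemma 1 gives the first part of (a), and it gives (2) with $\sigma=1/\sup_x\|f'(x)^{-1}\|$. The other hypotheses in [4] are closedness of $F_p$, lower semicontinuity, and Lipschitz dependence on $p$. They hold because $f$ and $h$ are Lipschitz.

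Theorem 4(a) gives (b) and the first part of (d). Theorem 6, applied to the first component, gives (c). If $\gamma$ were a Lipschitz right inverse of $f$ near $\bar y$, the first component of $\gamma(\bar y+h(p))$ would contradict Theorem 6. This completes (d).

Finally, an isomorphism and its adjoint have the same norm, and so do their inverses. Thus (18) follows from Theorem 4(b). $\square$

**Remark 10.** In these spaces, the Lipschitz-like property in [3] and [4, Theorem 7] cannot be improved to local uniqueness or to the existence of a Lipschitz selection, even if (2) is strengthened to uniform invertibility.

For Hilbert spaces the boundary is exact. In finite dimensions a uniformly nonsingular mapping is $C^1$, hence a diffeomorphism by the Hadamard–Lévy theorem. By Proposition 8 and Corollary 9, uniformly nonsingular self-mappings of a Hilbert space $V$ satisfying (18), with $0\le\varepsilon<1$, are therefore all injective if and only if $\dim V<\infty$ or $\varepsilon=0$. We do not know whether every infinite-dimensional Banach space admits a noninjective uniformly nonsingular self-mapping.
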